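# Optimal Smoothing Windows for Wavelet Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** The precision of a temporally smoothed wavelet periodogram is governed by its effective degrees of freedom. We ask which smoothing window of a given width $\kappa$ makes these largest. We answer this when the squared autocorrelation of the wavelet is totally positive and its Fourier transform decays like $\exp(-c|\xi|^\gamma)$. The optimal window consists of finitely many point masses for every $\kappa$ if and only if $\gamma\ge 1/2$. Finite support therefore survives well outside the analytic range $\gamma\ge1$. For $\gamma<1/2$, wide optimal windows are exactly rectangular in the middle and carry an infinite comb at each end. For $\gamma>1/2$, the number of point masses is asymptotic to an explicit multiple of $\kappa^{2\gamma/(2\gamma-1)}$, and we find their limiting distribution. For the Morlet wavelet the number is about $0.252\,\kappa^{4/3}$.

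## 1 Introduction

Let $N(t)$ be a multivariate point process and $\psi$ a wavelet with $\|\psi\|=1$. Write $w(a,b)=a^{-1/2}\int\psi^*\{(t-b)/a\}\,dN(t)$ for the wavelet transform and $W=ww^{\rm H}$ for the wavelet periodogram. A *window* of width $\kappa$ is a probability measure $H$ on $[-\kappa/2,\kappa/2]$. It defines a temporally smoothed periodogram and a kernel,
$$
\Omega(a,b)=\int W(a,b+au)\,H(du),\qquad K(s,t)=\int\psi(s-u)\psi^*(t-u)\,H(du).
$$
Cohen and Gibberd (2019) expand $\Omega$ in the eigenfunctions of $K$. Their inference for coherence and stationarity depends on the eigenvalues $\eta_l$ through the effective degrees of freedom $n(H)=1/\sum_l\eta_l^2$. Their windows have densities, and their examples use the rectangular one. Since $\kappa$ fixes both the time resolution and the region free of edge effects, it is natural to ask which window of width $\kappa$ maximizes $n(H)$. In particular, should one smooth continuously at all, or average a few periodograms as Welch (1967) does?

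This is a minimum energy problem of a kind that also governs high minima of Gaussian processes. Adler et al. (2014) observed that for the squared exponential kernel the minimizer sits on a finite set, which changes as the interval grows. Chakrabarty and Samorodnitsky (2018) proved finite support under conditions that make the kernel analytic, and Wu et al. (2019) proved full support for a class of rough kernels. Smooth kernels that are not analytic fall between these results.

Counting support points has been studied mainly in a different problem, the amplitude-constrained Gaussian channel, where finiteness again comes from analyticity (Smith, 1971). Abbott and Machta (2019) predicted growth with exponent $4/3$. Firdaus et al. (2026) proved a lower bound of that order, and Li (2026) and Fan et al. (2026) obtained the exact asymptotics.

We find where finite support ends, and count the support points, for a family of kernels with every decay exponent $0<\gamma\le2$. Our case $\gamma=2$ is the quadratic counterpart of the channel theorem, and several ingredients have precedents there. A phase shift of half a period is central to Li (2026). Fan et al. (2026) use localized Fourier identities derived from the contact conditions, band-limited test functions and positive quadrature. Those papers work with the Gaussian kernel and start from a support known to be finite. Here the kernel need not be analytic, and finiteness is the main thing to be proved.

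## 2 Degrees of freedom of a window

### 2.1 Formulation

Let $\mathcal P(x)=\int\psi(t)\psi^*(t-x)\,dt$. Then
$$
\frac1{n(H)}=\iint|K(s,t)|^2\,ds\,dt=\iint|\mathcal P(u-v)|^2\,H(du)H(dv). \tag{1}
$$
This quantity has a meaning that needs no distributional approximation. For two independent homogeneous Poisson processes, centred at their rates, $E|\Omega_{12}|^2=E(\Omega_{11})E(\Omega_{22})/n(H)$ at every scale.

Let $R=|\mathcal P|^2/\|\mathcal P\|^2$, an even probability density, and write $\int R(x)e^{-i\xi x}dx=e^{-Q(\xi)}$.

**Assumption 1.** *There are $\alpha_j\ge0$ with $\sum_j\alpha_j<\infty$, and constants $c>0$ and $0<\gamma\le2$, such that*
$$
e^{Q(\xi)}=e^{\alpha_0\xi^2}\prod_{j\ge1}(1+\alpha_j\xi^2),\qquad Q(\xi)\sim c\,\xi^\gamma\quad(\xi\to\infty).
$$

The product form says that $R$ is a Pólya frequency function, that is, $R(x-y)$ is totally positive. Assumption 1 is in force throughout. We start from the standard optimality criterion (Adler et al., 2014).

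**Proposition 1.** *There is a unique optimal window $H_\kappa$, and it is symmetric. It equals $\mu_\kappa/\mu_\kappa(\mathbb R)$, where $\mu_\kappa$ is the only finite positive measure on $[-\kappa/2,\kappa/2]$ such that*
$$
R*\mu_\kappa\ge1\ \text{ on }[-\kappa/2,\kappa/2],\qquad R*\mu_\kappa=1\ \text{ on }\operatorname{supp}\mu_\kappa. \tag{2}
$$
*Moreover, $\|\mathcal P\|^2\,n(H_\kappa)=\mu_\kappa(\mathbb R)=\kappa+O(1)$.*

### 2.2 Worked examples

Consider wavelets $\psi(t)=\phi(t)e^{i2\pi f_0t}$, for which $R$ depends only on the envelope $\phi$. As with the usual Morlet wavelet, the mean is small for large $f_0$ rather than exactly zero. Our results make no use of the mean.

The Morlet envelope $\pi^{-1/4}e^{-t^2/2}$ gives $|\mathcal P(x)|^2=e^{-x^2/2}$, so $\gamma=2$ and $c=1/2$. The envelope $\exp(t/2-e^t/2)$ gives $|\mathcal P(x)|^2=\operatorname{sech}^2(x/2)$, so $\alpha_j=j^{-2}$, $\gamma=1$ and $c=\pi$.

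Every $\gamma\in(0,2)$ occurs. Take $\alpha_0=0$ and $\alpha_j=j^{-2/\gamma}$, which gives $c=\pi/\sin(\pi\gamma/2)$. Normalized finite products of centred Cauchy densities are infinitely divisible (Bondesson, 1992, Ch. 7; Takano, 2003), and hence so is the density proportional to $e^{-Q}$. Thus $\{R/R(0)\}^{1/2}$ is an integrable characteristic function. The square root of its density is, up to normalization, the Fourier transform of a suitable envelope.

## 3 Structure of the optimal window

There are only two possible shapes.

**Theorem 1.** *There is a critical width $\kappa_c\in(0,\infty]$ such that $H_\kappa$ has finite support exactly when $\kappa<\kappa_c$. If $\kappa_c<\infty$, there is a purely atomic measure $\mu_e$ on $[0,\kappa_c/2]$, with infinitely many atoms accumulating only at $0$, for which the following holds. For every $\kappa\ge\kappa_c$, with $x^*=(\kappa-\kappa_c)/2$, the measure $\mu_\kappa$ is the sum of Lebesgue measure on $[-x^*,x^*]$, the translate of $\mu_e$ by $x^*$, and the mirror image of that translate.*

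In particular, no window with a density is optimal, and $n(H_\kappa)$ is exactly affine in $\kappa$ beyond $\kappa_c$. The accumulation of atoms resembles chattering at a state constraint in optimal control (Robbins, 1980). Our main result decides whether the second shape appears.

**Theorem 2.** *The optimal window has finite support for every $\kappa$ if and only if $\gamma\ge1/2$.*

For $1/2\le\gamma<1$ the function $R$ is not analytic, so the usual argument that the zeros of $R*\mu_\kappa-1$ cannot accumulate is unavailable.

## 4 Number and location of the point masses

### 4.1 Preliminaries

Define the *depth* of a frequency $k$ by
$$
D(k)=\frac1{2\pi}\int_0^kQ'(\xi)^2\,d\xi .
$$
Its role can be seen heuristically. A comb with local spacing $2\pi/k(x)$, convolved with $R$, leaves a ripple of size $e^{-Q(k)}$. If $k$ is constant, the teeth sit at the maxima of the ripple, whereas (2) puts them at the minima. A varying $k$ shifts the phase of the ripple by $-Q'(k)^2k'/2$. This has modulus $\pi$ when $D\{k(x)\}$ has slope $\pm1$. Frequency $k$ should therefore be reached at distance $D(k)$ from the end of the window. The comb can then become infinitely dense only if $D(\infty)<\infty$, which means $\gamma<1/2$.

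### 4.2 Asymptotic results

Let $M(\kappa)$ be the number of points in the support of $H_\kappa$.

**Theorem 3.** *If $\gamma>1/2$, then as $\kappa\to\infty$,*
$$
M(\kappa)\sim\frac1\pi\int_0^{\kappa/2}D^{-1}(s)\,ds\sim\frac{2\gamma-1}{4\pi\gamma}\left\{\frac{\pi(2\gamma-1)}{c^2\gamma^2}\right\}^{1/(2\gamma-1)}\kappa^{2\gamma/(2\gamma-1)} .
$$
*The empirical distribution of the support points, divided by $\kappa/2$, converges weakly to the density*
$$
\frac{\gamma}{2\gamma-1}\,(1-|y|)^{1/(2\gamma-1)},\qquad -1<y<1 .
$$
*If $\gamma=1/2$, then $\liminf\kappa^{-1}\log M(\kappa)\ge4\pi/c^2$.*

**Corollary 1.** *For the Morlet wavelet, the optimally smoothed periodogram is a weighted average of $M(\kappa)\sim3(3\pi)^{1/3}\kappa^{4/3}/(8\pi)$ raw periodograms.*

The theorems also cover smoothing across scale at a fixed time. For the Mexican hat, the kernel in (1) is then $\operatorname{sech}^5\{\log(a/a')\}$, for which $\alpha_j=(2j+3)^{-2}$, $\gamma=1$ and $c=\pi/2$. An optimal window of width $\kappa$ in $\log a$ therefore uses asymptotically $\kappa^2/\pi^2$ scales. Temporal smoothing with the Mexican hat does not satisfy Assumption 1. We do not know whether Theorems 2 and 3 hold without total positivity.

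## 5 Numerical example

By Proposition 1, the gain over the rectangular window is bounded in $\kappa$, so it matters most for short windows. Take the Morlet wavelet and $\kappa=10$, as in the spike train analysis of Cohen and Gibberd (2019). For the rectangular window, (1) gives $n\approx100/\{10(2\pi)^{1/2}-2\}=4.34$. Six equal masses at $\pm1,\pm3,\pm5$ already give $n\approx36/(6+10e^{-2}+8e^{-8})=4.89$. The nominal 5% threshold for coherence, $1-0.05^{1/(n-1)}$ (Goodman, 1963), falls from $0.593$ to $0.537$.

# Supplementary material: Proofs

Put $L=\kappa/2$, $\mu=\mu_\kappa$, $\sigma=\mu-dx$ and $F=R*\sigma=R*\mu-1$. Constants $C$ do not depend on $L$ or on the frequency $k$. The letters $a$, $b$, $t$ and $\eta$ are reused. The function $e^{-Q}$ is analytic and rapidly decreasing in a strip $|\operatorname{Im}\xi|\le\epsilon_0\le1$, so $R$ and its derivatives decay exponentially.

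Under Assumption 1, either $\alpha_0>0$ or infinitely many $\alpha_j$ are positive. By Schoenberg and Whitney (1953), $\det\{R(x_i-y_j)\}>0$ for all strictly increasing $x_i$ and $y_j$. We use this in the following form. Sign changes of a measure are counted over consecutive intervals, which may be single points.

**(VD)** *Let $\tau\ne0$ be a signed measure with bounded total variation on unit intervals. Suppose that $(-1)^{J-i}R*\tau(y_i)\ge0$ at points $y_0<\dots<y_J$. Then $\tau$ has at least $J$ sign changes, and if it has exactly $J$, its last sign is positive. In particular, $R*\tau$ has no more zeros than $\tau$ has sign changes.*

Indeed, split $\tau$ into its pieces $\tau_j$ of constant sign. The matrix $\{R*|\tau_j|(y_i)\}$ has positive minors, so the inverses of its square submatrices have checkerboard signs.

## Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1.* The energy (1) is weakly continuous, and it is strictly convex because $e^{-Q}>0$. It therefore has a unique, symmetric minimizer. This is characterized by $\int R*H\,dH'\ge\int R*H\,dH$ for all windows $H'$, which is (2) after normalization. The normalization also gives $\|\mathcal P\|^2n(H_\kappa)=\mu(\mathbb R)$.

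Since $R>0$ and $R*\mu=1$ on the support, $\mu([x,x+1])\le C$. Hence $|F|,|F'|\le C$. For $0<d\le L$ let $\varphi(x)=\min\{1,(L-|x|)_+/d\}$. By (2),
$$
-\int\varphi^2F\,dx=\int\varphi^2F\,d\sigma=\iint\Big[\varphi(x)\varphi(y)+\tfrac12\{\varphi(x)-\varphi(y)\}^2\Big]R(x-y)\,\sigma(dx)\sigma(dy).
$$
The first term on the right is non-negative. The second is $O(1/d)$, because $\{\varphi(x)-\varphi(y)\}^2\le|x-y|\,|\int_x^y\varphi'^2|$. Thus $\int_{|x|\le L-d}F\le C/d$. Taking $d=1$ gives $\mu(\mathbb R)=\int(1+F)=2L+O(1)$. ∎

Since $F'$ is bounded, the last estimate also shows that
$$
F(x)\to0\quad\text{uniformly as }L-|x|\to\infty. \tag{S1}
$$

*Proof of Theorem 1.* Call a point of $[0,L]$ *flat* if $F$ and all its derivatives vanish there. By Rolle's theorem, non-negative accumulation points of $\operatorname{supp}\mu$ are flat. So the support is finite if there is no flat point. If $\alpha_0>0$, then $F$ is entire and non-zero, and there is none.

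Let $\alpha_0=0$, suppose a flat point exists, and let $x^*$ be the largest. Write $R=R_l*T_l$, where $R_l$ corresponds to the first $l$ factors of the product. The function $F_+=F\,1_{(x^*,\infty)}$ is smooth, and
$$
\prod_{j\le l}\Big(1-\alpha_j\frac{d^2}{dx^2}\Big)F_+=1_{(x^*,\infty)}(T_l*\mu-1).
$$
Hence $F_+$ is the convolution of $R_l$ with the right side. As $l\to\infty$, $R_l\to R$ uniformly and in $L^1$, while the symmetric densities $T_l$ concentrate at $0$. Therefore
$$
F_+=R*\big(\mu_+-1_{(x^*,\infty)}dx\big),\qquad \mu_+=\mu|_{(x^*,L]}+\tfrac12\mu(\{x^*\})\delta_{x^*}.
$$
As $F_+$ vanishes on a half-line, (VD) shows that $\mu_+$ has infinite support. This support accumulates only at $x^*$, and in particular $x^*<L$.

Let $\mu_e$ be $\mu_+$ translated by $-x^*$. For any $x'\ge0$, form the measure described in the theorem with $x'$ in place of $x^*$. Its convolution with $R$, minus one, is $F_+(x-x'+x^*)+F_+(-x-x'+x^*)$. It thus satisfies (2) for the half-width $L-x^*+x'$, and its largest flat point is $x'$. By uniqueness, $L-x^*$ is the same for all $L$ that have a flat point. Set $\kappa_c=2(L-x^*)$, or $\kappa_c=\infty$ if there is no such $L$. ∎

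## Lemmas for Theorems 2–3: rescaling

The function $\xi Q'(\xi)$ is increasing and $Q'(\xi)/\xi$ is non-increasing. The monotone density theorem gives $Q'(\xi)\sim c\gamma\xi^{\gamma-1}$. For a large frequency $k$, put
$$
q=Q(k),\qquad Y=Q'(k),\qquad\omega=kY .
$$
Then $\omega\sim\gamma q\to\infty$ and $Y^{\pm1}\le\omega^C$. We measure length in units of $Y$. The kernel $r(t)=e^qYR(Yt)$ has Fourier transform $G(\eta)=e^{q-Q(\eta/Y)}$.

Now $Q$ is concave in $\xi^2$ and convex in $\log\xi$. Its two tangent lines at $k$, with $1+\alpha\operatorname{Re}\zeta^2\le|1+\alpha\zeta^2|\le1+\alpha|\zeta|^2$, give
$$
\frac1{|G(\zeta)|}\le\exp\frac{|\zeta|^2-\omega^2}{2\omega}\quad(\zeta\in\mathbb C),\qquad
|G(\zeta)|\le\min\Big\{e^q,\Big(\frac{\omega^2}{\operatorname{Re}\zeta^2}\Big)^{\omega/2}\Big\}\quad(\operatorname{Re}\zeta^2>0). \tag{S2}
$$
Since $G(\omega)=1$, it follows that $G(\omega+\zeta)\to e^{-\zeta}$ locally uniformly.

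Let $\chi(z)=e^{-z^2/2}$ and $\chi_\eta(z)=\chi(z)e^{-i\eta z}$. Define $h_\eta$ and $p_\eta$ by the upper and lower sign, respectively, in
$$
(2\pi)^{-1/2}\int e^{-\zeta^2/2}\,G(\eta+\zeta)^{\pm1}e^{-i(\eta+\zeta)z}\,d\zeta .
$$
Then $h_\eta=r*\chi_\eta$ and $r*p_\eta=\chi_\eta$.

**Lemma 1.** *Fix $B,V\ge1$ and $0<\delta<1$. For large $k$, real $t$ and $|v|\le V$, the following hold.*

*(a) If $|\eta|\le\omega$, then $|p_\eta(t)|\le Ce^{-(\omega-|\eta|)/2-B|t|}$.*

*(b) For all real $\eta$, $\int|h_\eta(t+iv)|\,dt\le Ce^{q+\eta v}$.*

*(c) If $|\eta|\ge\delta\omega$, then $h_\eta=h^0_\eta+h^1_\eta$, where*
$$
|h^0_\eta(t+iv)|\le C(\omega/|\eta|)^\omega e^{\eta v-B|t|},\qquad|h^1_\eta(t+iv)|\le e^{-\eta^2/10}/(1+t^2).
$$
*For fixed $\tau$, $e^{i\omega z}h^0_{\omega+\tau}(z)\to\chi_\tau(z-i)$ locally uniformly.*

*Proof.* For (a), move the contour to $\operatorname{Im}\zeta=-B\operatorname{sgn}t$. By (S2), $|1/G(\eta+\zeta)|\le\exp\{-(\omega-|\eta|)/2+|\zeta|+|\zeta|^2/(2\omega)\}$. Part (b) follows from $h_\eta=r*\chi_\eta$ and $\int r=e^q$.

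For (c), move the segment $|\operatorname{Re}\zeta|\le|\eta|/2$ to height $-B\operatorname{sgn}t$, and call its contribution $h^0_\eta$. On it, (S2) gives $|G(\eta+\zeta)|\le C(\omega/|\eta|)^\omega e^{2|\operatorname{Re}\zeta|/\delta}$. This yields the bound, and dominated convergence yields the limit. Move the two remaining half-lines to height $-\epsilon_0\min(Y,1)\operatorname{sgn}t$ and join them to the segment vertically. On these pieces $|G|\le Ce^q$, so they contribute at most
$$
C\exp\{q+V|\eta|-\eta^2/9-\epsilon_0\min(Y,1)|t|\}.
$$
This suffices because $q=O(|\eta|)$ and $1/Y\le\omega^C$. ∎

Given a centre $x_0$, define
$$
f(t)=e^qF(x_0+Yt),\qquad s(\cdot)=\sigma(x_0+Y\,\cdot\,)/Y,
$$
so that $f=r*s$. Call a sequence $(L,x_0,k)$ with $k\to\infty$ *tame* if, for some fixed $B$,
$$
L-|x_0|\ge\omega Y/B,\qquad\int_{u-1}^{u+1}|f|\le Be^{B|u|}\quad(u\in\mathbb R).
$$

**Lemma 2.** *Along a tame sequence:*

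*(a) $\limsup k\operatorname{dist}(x_0,\operatorname{supp}\mu)\le\pi$;*

*(b) every subsequential vague limit of $f(t)\,dt$ has a density $b(t)=\sum_{j\in\mathbb Z}c_je^{2\pi jt}\ge0$ with finitely many terms, and $b$ is not a positive constant.*

*Proof.* Put
$$
\hat s(u,\eta)=\int\chi_\eta(t-u)\,s(dt)=\int p_\eta(t-u)f(t)\,dt,
$$
$$
\hat f(u,\eta)=\int\chi_\eta(t-u)f(t)\,dt=\int h_\eta(t-u)\,s(dt).
$$
Use Lemma 1 with $B+1$ in place of $B$. Its part (a) at $\eta=0$, with the positivity of $s+dt$, gives $|s|([u-1,u+1])\le Ce^{B|u|}$. The same mass is also at most $C(1+1/Y)\le\omega^C$. Parts (a) and (c) of that lemma now give
$$
|\hat s(u,\eta)|\le Ce^{B|u|}e^{-(\omega-|\eta|)_+/2},\qquad|\hat f(u,\eta)|\le Ce^{B|u|}\{1+(|\eta|-\omega)_+\}^{-3}. \tag{S3}
$$

(a) Fix $t_0>\pi$ and $\epsilon\in(0,1)$. Let $\omega'=(1-\epsilon)\omega$ and
$$
\varphi(t)=\cos^2(t/2)\,(t_0^2-t^2)/(\pi^2-t^2)^2 .
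$$
The Fourier transform of $\varphi$ vanishes outside $(-1,1)$. Poisson summation over the odd multiples of $\pi$ gives $\int\varphi=4\pi\varphi(\pi)>0$. By (S3), $\int\chi(t)\varphi(\omega't)\,s(dt)=O(e^{-\epsilon\omega/2})$, whereas $\int\chi(t)\varphi(\omega't)\,dt\sim(\int\varphi)/\omega'$. So the positive measure $s+dt$ charges the set $|t|<t_0/\omega'$, outside which $\varphi(\omega't)\le0$. This proves (a).

(b) Pass to a subsequence along which $f\,dt\to b$ and $e^{-i\omega t}s(dt)\to s_\infty$ vaguely. By (2), $b$ is a positive measure. Let $Z(z)=\int\chi(t-z)\,s_\infty(dt)$, an entire function. Since $\chi_\tau(z)=e^{-\tau^2/2}\chi(z+i\tau)$, Lemma 1(c) gives
$$
e^{-i\omega u}\hat s(u,\omega+\tau)\to e^{-\tau^2/2}Z(u-i\tau),\qquad e^{-i\omega u}\hat f(u,\omega+\tau)\to e^{-\tau^2/2}Z(u+i-i\tau).
$$
By (S3), $|Z(u+iy)|\le C\exp[B|u|+\min\{y^2,(y-1)^2\}/2]$. Define
$$
\Lambda(z)=\frac1\pi\int e^{-\tau^2}Z(z+i-i\tau)\,\overline{Z(\bar z-i\tau)}\,d\tau .
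$$
At $z=u+iv$ the integrand is at most $C\exp\{2B|u|+(v+\frac12)^2-|\tau|\}$ in modulus. Hence $\Lambda$ is entire and grows at most exponentially in horizontal strips. On the line $\operatorname{Im}z=-1/2$ the integrand is a squared modulus, so $\Lambda\ge0$ there.

We next evaluate $\Lambda$ on the real line. Fix $u$ and write $X(t)=\chi(t-u)$. Parseval's identity gives
$$
\int X^2f\,ds=\frac1\pi\operatorname{Re}\int_0^\infty\hat f\,\overline{\hat s}\,d\eta,\qquad
\frac1\omega\int X(Xf)'\,ds=-\frac1\pi\operatorname{Im}\int_0^\infty\frac\eta\omega\,\hat f\,\overline{\hat s}\,d\eta .
$$
By (S3) and dominated convergence, the right sides tend to $\operatorname{Re}\Lambda(u)$ and $-\operatorname{Im}\Lambda(u)$.

Because $F=0$ on $\operatorname{supp}\mu$, the first left side equals $-\int X^2f\,dt$. Also $F'=0$ on $\operatorname{supp}\mu\setminus\{\pm L\}$, since these points are interior minima. The points $\pm L$ contribute at most $C\exp\{q-(\omega/B-|u|)^2\}\to0$. So the second left side is $\omega^{-1}\int XX'f\,dt+o(1)\to0$. Consequently
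$$
\Lambda(u)=-\int e^{-(t-u)^2}b(dt). \tag{S4}
$$

Thus $\Lambda$ is real on two horizontal lines a distance $1/2$ apart. By reflection it has period $i$. It is therefore a Laurent series in $e^{2\pi z}$, which is finite by the growth bound. Gaussian convolution is injective on measures of exponential growth, so (S4) gives the form of $b$. If $b$ were a positive constant, $\Lambda$ would be a negative constant, contrary to its sign on $\operatorname{Im}z=-1/2$. ∎

## Lemmas for Theorems 2–3: lower bounds

Define
$$
\mathcal A(x,k)=e^{Q(k)}\int_{-1}^1|F\{x+Q'(k)t\}|\,dt .
$$
For a slope $A>0$, a half-width $\lambda\in[0,L]$ and a cap $\bar k$, define the *profile* $k_\lambda$ by
$$
D\{k_\lambda(x)\}=\min\{A(\lambda-|x|),\,D(\bar k)\},\qquad|x|\le\lambda .
$$
We take $\bar k=\infty$ if $\gamma\ge1/2$, and $\bar k$ finite but arbitrary otherwise. The profile *fits* if $\mathcal A\{x,k_\lambda(x)\}\le1$ for all $|x|\le\lambda$. It *touches* at $x_0$ if it fits with equality at $x_0$. Note that $\max_x\mathcal A\{x,k_\lambda(x)\}$ is continuous in $\lambda$ and equals $2|F(0)|$ at $\lambda=0$.

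**Lemma 3.** *Fix $A$, and take a sequence of fitting profiles with $k=k_\lambda(x_0)\to\infty$. Then $(L,x_0,k)$ is tame, and every limit $b$ in Lemma 2 satisfies*
$$
\int_{u-1}^{u+1}b\le e^{2\pi A|u|}\qquad(u\in\mathbb R).
$$
*If $\bar k=\infty$ and $x_0/Y\to+\infty$, then $|u|$ may be replaced by $u$. If the profiles touch at $x_0$, then $b\not\equiv0$.*

*Proof.* Both $D(2k)-D(k)$ and $D(k)-D(k/2)$ have exact order $kY^2=\omega Y$. So for a small fixed $\delta$ and $|u|\le\delta\omega$, the point $x=x_0+Yu$ lies in $[-\lambda,\lambda]$, and $k_\lambda(x)\in[k/2,2k]$. By Cauchy's mean value theorem, the fit at $x$ reads
$$
\int_{-1}^1|f(u+\varrho t)|\,dt\le e^{Q(k)-Q\{k_\lambda(x)\}}=\exp\frac{2\pi[D(k)-D\{k_\lambda(x)\}]}{Q'(\xi)} ,
$$
where $\varrho=Q'\{k_\lambda(x)\}/Y\asymp1$ and $\xi$ lies between $k$ and $k_\lambda(x)$. The right side is at most $e^{C|u|}$. For $|u|\ge\delta\omega/2$ we have $|f(u)|\le Ce^q\le Ce^{C|u|}$. This proves tameness.

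For fixed $u$, both $\varrho$ and $Q'(\xi)/Y$ tend to one. Also $D(k)-D\{k_\lambda(x)\}$ is at most $AY|u|$, and it equals $AYu$ when $\bar k=\infty$ and $x,x_0\ge0$. This gives the two bounds. Touching gives $\int_{-1}^1b=1$. ∎

**Lemma 4.** *For each $A<1$ there is a $d$ such that $\mathcal A\{x,k_\lambda(x)\}<1$ whenever $|x|\le\lambda\le L-d$, for all $L$ and $\bar k$.*

*Proof.* Otherwise, by (S1) and continuity in $\lambda$, there is a sequence of profiles with $L-\lambda\to\infty$ that touch at points $x_0$. By (S1) again, $k_\lambda(x_0)\to\infty$. Lemmas 2 and 3 give a non-zero $b=\sum c_je^{2\pi jt}\ge0$ whose local integrals are at most $e^{2\pi A|u|}$. As $A<1$, it is constant. This contradicts Lemma 2(b). ∎

## Lemmas for Theorems 2–3: upper bounds

The first lemma is a comparison of Markov–Stieltjes type.

**Lemma 5.** *Let $\mu'$ and $\nu$ be even positive measures with bounded mass on unit intervals. Suppose that $R*\mu'=1$ at $0<z_1<\dots<z_{2m-1}$, that $R*\nu=1$ at $0<\zeta_1<\dots<\zeta_{2m-1}$, and that $\zeta_i\le z_i$ for all $i$. Then for each $j\le m$ there is a $t_j\ge0$ such that $\mu'$ has at least $m-j+1$ support points in $[t_j,\infty)$ and $\nu$ has at least $j-1$ in $(0,t_j]$.*

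*Proof.* An even signed measure on $2m-1$ pairs $\pm y$ has at most $4m-4$ sign changes. By (VD), the functions $R(z_i-y)+R(z_i+y)$ therefore form a Chebyshev system in $y\ge0$.

We use two classical facts. The integrals of finitely many functions against a positive measure are reproduced by a finitely supported positive measure (Richter, 1957). For a Chebyshev system of $2m-1$ functions on a compact interval, they are reproduced by a positive measure carried by the left endpoint and at most $m-1$ other points (Karlin and Studden, 1966, Ch. II). Applied to Lebesgue measure on $[0,\infty)$, these facts give an even positive measure $\Gamma_z$, carried by $0$ and at most $m-1$ pairs, with $R*\Gamma_z=1$ at every $\pm z_i$. By (VD), $\Gamma_z-dx$ has at least $4m-2$ sign changes. So all the atoms are present. Write the non-negative ones as $0=t_1(z)<\dots<t_m(z)$.

We claim that $t_j(\zeta)\le t_j(z)$. By lowering $z_1,z_2,\dots$ in turn, it suffices to treat a vector $z'$ obtained by replacing one $z_i$ by some $z_i'\in(z_{i-1},z_i)$, where $z_0=0$. The measure $\Gamma_z-dx$ has exactly $4m-2$ sign changes and its last sign is negative. Applying (VD) at $z_i'$ and all the $\pm z_l$ gives
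$$
(-1)^{2m-1-i}\{R*\Gamma_z(z_i')-1\}>0 .
$$
The function $R*(\Gamma_z-\Gamma_{z'})$ equals $R*\Gamma_z-1$ at $z_i'$, and it vanishes at $\pm z_l$ for $l\ne i$. By (VD), $\Gamma_z-\Gamma_{z'}$ has at least $4m-4$ sign changes. It has at most $4m-3$ atoms, so these alternate in sign and the last is positive. This proves the claim.

Finally, either $\mu'=\Gamma_z$ or $\mu'-\Gamma_z$ has at least $4m-2$ sign changes. In the second case $\mu'$ charges each of the $2m$ open intervals into which the atoms of $\Gamma_z$ cut the line. The same holds for $\nu$ and $\Gamma_\zeta$. In all cases $t_j=t_j(\zeta)$ has the required properties. ∎

We now construct the comparison measure. Let $k_0\to\infty$ and $Y_0=Q'(k_0)$, and suppose that
$$
L\asymp k_0Y_0^2,\qquad\rho/Y_0\to\infty,\qquad\rho/L\to0. \tag{S5}
$$
Fix a positive trigonometric polynomial $g$, of any period, and put
$$
k(x)=k_0\,g\{(x^2+\rho^2)^{1/2}/L\},\qquad\theta(x)=\int_0^xk,\qquad\ell(x)=-\tfrac12Q'\{k(x)\}^2k'(x).
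$$
In the strip $|\operatorname{Im}x|\le\rho/2$, the function $k$ is analytic, with $k'=O(Y_0^{-2})$ and $k''=o(Y_0^{-3})$. In particular $\ell$ is bounded.

**Lemma 6.** *Fix $\beta_0\in(0,2)$ and $\varepsilon'>0$. For large $k_0$ there is an even positive measure $\nu$, carried by $\{\theta\in2\pi\mathbb Z\}$ and with bounded mass on unit intervals, such that for all real $x$,*
$$
\Big|e^{Q\{k(x)\}}\{R*\nu(x)-1\}-2\cos\{\theta(x)+\ell(x)\}-\beta_0\Big|\le\varepsilon'.
$$

*Proof.* For a small fixed $\epsilon$, let $p$ have Fourier transform $\exp\{Q(\xi)-\epsilon^2Y_0^2\xi^2/2\}$, and put $a=\beta_0\,p*e^{-Q\circ k}$. Then $R*p$ is a normal density with standard deviation $\epsilon Y_0$. Since $(Q\circ k)'=O(1/Y_0)$,
$$
R*a=\beta_0e^{-Q\circ k}\{1+O(\epsilon)\}.
$$
Let $k_1=k_0\min g/2$. Concavity of $Q$ in $\xi^2$ at $k_1$ gives $|e^{Q(\zeta/Y_0)}|\le\exp\{Q(k_1)+o(1)|\zeta|^2\}$. Shifting the contour as in Lemma 1(a), we get $\int|p(x+iy)|\,dx\le Ce^{Q(k_1)}$ for $y=O(Y_0)$. Hence $|a|\le Ce^{Q(k_1)-Q(2k_1)}\to0$ on every strip of width $O(Y_0)$.

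Let $\nu_0$ put mass $2\pi/k(y)$ at each $y$ with $\theta(y)\in2\pi\mathbb Z$, and let $\nu=(1+a)\nu_0$. Then
$$
R*\nu-1=R*a+R*\{(1+a)(\nu_0-dx)\}.
$$
Take any sequence of points $x_0$ along which $\ell(x_0)$ converges, say to $\ell_\infty$. Rescale at $x_0$ with $k=k(x_0)$. Let $s$ now denote the rescaled version of $(1+a)(\nu_0-dx)$, which has bounded total variation on unit intervals. It suffices to prove that $r*s(0)=2\cos\{\theta(x_0)+\ell_\infty\}+o(1)$.

Write $\vartheta(z)=\theta(x_0+Yz)$. Fourier inversion for $\chi\cdot(r*s)$ and Poisson summation give
$$
r*s(0)=\frac1\pi\operatorname{Re}\int_0^\infty I(\eta)\,d\eta,\qquad I(\eta)=\int h_\eta\,ds=\sum_{j\ne0}\int h_\eta(z)\{1+a(x_0+Yz)\}e^{ij\vartheta(z)}dz .
$$
Let $\delta=\min g/(2\max g)$. For bounded $v$,
$$
\operatorname{Im}\vartheta(t+iv)=v\vartheta'(t)+O(1),\qquad\vartheta'(t)\ge\max(\omega-C|t|,\,2\delta\omega).
$$
Choose $V$ large, and then $B$ large, in Lemma 1. Move the terms with $j<0$ to $\operatorname{Im}z=-V$. By Lemma 1(b), they sum to $O(e^{q-2\delta\omega V})$ for all $\eta\ge0$. Move those with $j>0$ to $\operatorname{Im}z=V$. For $0\le\eta\le\delta\omega$ they sum to $O(e^{q-\delta\omega V})$. For $\delta\omega\le\eta\le\omega$, Lemma 1(c) bounds their sum by
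$$
Ce^{-(\omega-\eta)V}(\omega/\eta)^\omega+Ce^{-\eta^2/10},\qquad\text{where }(\omega/\eta)^\omega\le e^{(\omega-\eta)/\delta}.
$$
Thus $|I(\eta)|\le Ce^{\eta-\omega}$ on $[0,\omega]$. For $\eta\ge\omega$, Lemma 1(c) on the real line gives $|I(\eta)|\le C(1+\eta-\omega)^{-3}$.

For $\eta=\omega+\tau$ with $\tau$ fixed, move the terms with $j>0$ to $\operatorname{Im}z=1$ instead. Only $j=1$ survives in the limit. Locally uniformly, $\vartheta(z)=\theta(x_0)+\omega z-\ell_\infty z^2+o(1)$, so Lemma 1(c) gives
$$
e^{-i\theta(x_0)}I(\omega+\tau)\to\int\chi(t)\,e^{-i\ell_\infty(t+i)^2}e^{-i\tau t}\,dt .
$$
By Fourier inversion, the integral of this limit over $\tau$ is $2\pi e^{i\ell_\infty}$. Dominated convergence completes the proof. ∎

**Lemma 7.** *Suppose also that $\ell\ge\pi+3\varepsilon$ on $[\rho_1,L]$, where $\rho_1\ge\rho$ and $\varepsilon\in(0,1)$ is fixed. Let $x_1<\dots<x_m$ be the $m$ largest points of $\operatorname{supp}\mu$. If they all exceed $\rho_1$ and none is flat, then*
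$$
i\le\{1+o(1)\}\,\theta(x_i)/(2\pi),
$$
*uniformly in $i$ and $m$.*

*Proof.* Keep $L$ and $\rho$ fixed, and let the multiplier of $g$ increase from $k_0$ to $k_0+4\pi/(\rho\min g)=k_0\{1+o(1)\}$. For large $k_0$, Lemma 6 applies throughout this deformation, and $\ell\ge\pi+2\varepsilon$ on $[\rho_1,L]$. Put $\Theta=\theta+\ell$ and
$$
\Delta=\max_i\Big\{i-\frac{\Theta(x_i)+\pi-\varepsilon}{2\pi}\Big\}.
$$
Each $\theta(x_i)$ rises by at least $4\pi$ while $\ell$ changes by $o(1)$. So $\Delta$ varies continuously and falls by more than one. We show that it is never a non-negative integer. Its final value is then negative, which proves the lemma.

Suppose that $\Delta$ is a non-negative integer. Since $\Theta(x_i)>0$, the maximum is attained at an index greater than $\Delta$. Hence
$$
\Theta(x_{\Delta+j})\ge(2j-1)\pi+\varepsilon\qquad(1\le j\le m-\Delta), \tag{S6}
$$
with equality for some $j$.

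Take $\nu$ from Lemma 6, with $\beta_0=2\cos(\varepsilon/2)$ and $\varepsilon'$ small. Consider the first positive points at which $\Theta$ equals $(2j-1)\pi-\varepsilon$, $(2j-1)\pi$ and $(2j-1)\pi+\varepsilon$. There $R*\nu-1$ has signs $+,-,+$. So it has zeros $0<\zeta_1<\zeta_2<\cdots$, and $\zeta_{2j}<x_{\Delta+j}$ by (S6).

Since no $x_i$ is flat, $F$ is positive on a punctured neighbourhood of each $x_i$ in $[-L,L]$. Let $\mu'=(1-\delta)\mu$ with $\delta>0$ small. Then $R*\mu'-1=(1-\delta)F-\delta$ has zeros just to either side of each of $x_{\Delta+1},\dots,x_{m-1}$, and one just to the left of $x_m$. These $2(m-\Delta)-1$ zeros satisfy $z_i>\zeta_i$.

Lemma 5 now shows that $\nu$ has at least $j-1$ atoms in $(0,x_{\Delta+j}]$. Thus $\theta(x_{\Delta+j})\ge2\pi(j-1)$, and so $\Theta(x_{\Delta+j})\ge(2j-1)\pi+2\varepsilon$ for every $j$. This contradicts equality in (S6). ∎

To apply Lemma 7, note that with $y=(x^2+\rho^2)^{1/2}/L$,
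$$
\ell(x)=-\frac{k_0Y_0^2}{2L}\,g(y)^{2\gamma-2}g'(y)\,\frac{x}{(x^2+\rho^2)^{1/2}}+o(1). \tag{S7}
$$
Positive trigonometric polynomials approximate any smooth positive function in $C^1[0,1]$. We make the following choices.

**Case $\gamma=1/2$.** Here $k_0Y_0^2\to c^2/4$, so $L$ may be held fixed in (S5). Take $g$ close to $e^{-By}$ with $B$ large. Then Lemma 7 applies with $\rho_1=\rho$.

**Case $\gamma>1/2$.** Let $L\to\infty$, $k_0=D^{-1}(L)$ and $\beta=1/(2\gamma-1)$. Then $k_0Y_0^2/(2L)\to\pi(2\gamma-1)$. Take $g$ close to $\{(1+\epsilon)(1+\epsilon-y)\}^\beta$. By (S7), $\ell\ge\pi(1+\epsilon/2)$ on $[\rho_1,L]$ when $\rho_1$ is a large fixed multiple of $\rho$.

In both cases $L/Y_0\to\infty$, so a $\rho$ satisfying (S5) exists.

## Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Let $\gamma<1/2$, so that $D(\infty)<\infty$. Apply Lemma 4 with $A=1/2$ and $\lambda=L-d$. For $|x|\le L-d-2D(\infty)$ it gives $\mathcal A(x,\bar k)<1$ for every $\bar k$. Letting $\bar k\to\infty$ gives $F(x)=0$. So there are flat points when $L$ is large, and $\kappa_c<\infty$.

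Let $\gamma\ge1/2$, and suppose that $\kappa_c<\infty$. For $L\ge\kappa_c$, the proof of Theorem 1 shows that $\mu$ has infinitely many isolated atoms beyond its largest flat point $x^*\ge L/2$. Take $L=\kappa_c$ if $\gamma=1/2$, and $L\to\infty$ otherwise. With the choices above, Lemma 7 applies to the $m$ largest atoms for every $m$. It gives $m\le\theta(L)/\pi$ for all $m$ once $k_0$ is large, which is impossible. ∎

*Proof of Theorem 3.* Fix $A<1$. By Lemmas 4, 3 and 2(a),
$$
\operatorname{dist}(x,\operatorname{supp}\mu)\le\{\pi+o(1)\}/k_{L-d}(x)\quad\text{uniformly as }k_{L-d}(x)\to\infty. \tag{S8}
$$
If $\gamma=1/2$, then $D(k)\sim c^2(\log k)/(8\pi)$. Using (S8) on $[-1,1]$ and letting $A\to1$ proves the last assertion.

Now let $\gamma>1/2$, with $k_0$ and $\beta$ as above. Write $\#J$ for the number of support points in $J$. We have $k_{L-d}(Ly)\sim k_0\{A(1-|y|)\}^\beta$ locally uniformly on $(-1,1)$. So (S8), with $A\to1$, gives
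$$
\liminf\frac{\#(Ly_1,Ly_2)}{k_0L}\ge\frac1{2\pi}\int_{y_1}^{y_2}(1-|y|)^\beta dy\qquad(-1\le y_1<y_2\le1). \tag{S9}
$$
For any $\rho_1$ with $\rho_1/Y_0\to\infty$ and $\rho_1/L\to0$, Lemma 7, with $\epsilon\to0$, gives
$$
\limsup\frac{\#(\rho_1,Ly_2]}{k_0L}\le\frac1{2\pi}\int_0^{y_2}(1-y)^\beta dy\qquad(0<y_2\le1). \tag{S10}
$$
It remains to exclude a large cluster at the centre.

Consider profiles of slope $A=3/2$. If the one with $\lambda=0.9L$ fitted along a sequence, Lemmas 3 and 2(a) would give (S9) on $(0,1/2)$ with $(1.35-1.5y)^\beta$ as the integrand. This contradicts (S10). So for large $L$, some profile with $\lambda<0.9L$ touches at a point $x_0\ge0$.

Let $k=k_\lambda(x_0)$. Then $D(k)\le1.35L$. Since $\mathcal A(x_0,k)=1$, Lemma 4 with slope $1/2$ gives $D(k)>(0.1L-d)/2$. Hence $k\asymp k_0$ and $Y\asymp Y_0$.

Every limit $b$ at these touching points is a non-zero finite sum $\sum c_je^{2\pi jt}$. If $x_0/Y\to\infty$ along a subsequence, Lemma 3 bounds its local integrals by $e^{3\pi u}$ for all real $u$. The largest index $j$ in the sum is then at most $1$ and the smallest is at least $2$, which is impossible. Therefore $x_0=O(Y)$.

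Let $l=\lceil q\rceil$, so that $l^{1/\gamma}\asymp k$. Then
$$
|F^{(l)}|\le\frac{\mu(\mathbb R)}{2\pi}\int|\xi|^le^{-Q(\xi)}d\xi\le L(Ck)^l .
$$
If an interval of length $\delta Y$ contains $l$ zeros of $F$, the interpolation remainder formula gives, on that interval,
$$
e^q|F|\le e^qL(C\delta\omega)^l/l!\le L(C'\delta)^l .
$$
Since $L\le\omega^C$, this tends to zero for a small fixed $\delta$. Fix $U\ge1$. For large $L$, no such interval can meet $[-UY_0,UY_0]$, because otherwise a non-zero analytic limit $b$ would vanish on an interval. Hence $\#[-UY_0,UY_0]\le CUk_0Y_0$ for all $L\ge L(U)$, with $C$ independent of $U$.

Let $U\to\infty$ sufficiently slowly and put $\rho_1=UY_0$. Then $\#[-\rho_1,\rho_1]=o(k_0L)$. Together with (S9), (S10) and symmetry, this gives the limiting distribution and
$$
M(\kappa)\sim\frac{k_0L}{2\pi}\int_{-1}^1(1-|y|)^\beta dy=\frac{2\gamma-1}{2\pi\gamma}\,k_0L .
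$$
Substituting $k_0\sim\{2\pi(2\gamma-1)L/(c\gamma)^2\}^\beta$ and $L=\kappa/2$ completes the proof. ∎
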